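# Can an AI Agent Govern a Society That Changes Its Mind? Existence and Sample Complexity of Aligned Policies under Evolving Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Berdoz and Wattenhofer proved that probably approximately aligned (PAA) policies exist for a society with static preferences, and left evolving preferences open. We let preferences depend arbitrarily on the state, and hence on the agent's actions, and we use an equilibrium notion of alignment. At any given time, whatever overrides came before, the current society should with probability $1-\delta$ gain at most $\varepsilon$ by overriding the current decision. Given a finite action set $\mathcal A$, a sufficiently accurate world model, and nearly unbiased polls of real and simulated societies, we construct such a policy. For a fixed discount factor it makes $|\mathcal A|^{\operatorname{polylog}(1/\varepsilon\delta)}$ queries per decision, whatever the number of states. This bounds queries, not running time. Quasi-polynomial cost is also necessary: for $\delta=\varepsilon\to0$, every such policy needs $|\mathcal A|^{\Omega(\log^2(1/\varepsilon))}$ polls in the worst case. For small tolerances, no bound independent of the number of states is possible if the policy is memoryless or if $\delta=0$.

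## 1 Introduction

A government changes the people it governs. Education, taxation and the passing of generations all alter what a society wants. An alignment guarantee for a governing agent should therefore remain valid when preferences move, including when the agent itself moves them [6].

Berdoz and Wattenhofer [1] gave an a priori guarantee for static preferences. With an accurate world model and feedback from sampled assessors, sparse sampling [12] nearly maximizes discounted social welfare. Their policy is *computable*, meaning that its sample complexity does not depend on the number of states. They leave open both how to model evolving preferences and how to analyze them.

With evolving preferences there is no single objective to maximize. We instead ask that no society wishes to override the agent, when it judges the future by its own values and correctly anticipates the agent's behavior. This requirement breaks the argument behind sparse sampling. Today's society cares mostly about the next $H$ steps, where $H$ is the effective horizon. But the decision at step $H$ must suit a society that cares about step $2H$, and so on. Discounting does not weaken this chain, because a slight change in one society's prospects can reverse its decision. The agent must nevertheless act after inspecting a bounded part of the future, and must later honor the expectations on which its earlier decisions relied.

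One could restart a finite-horizon equilibrium planner [13] every $T$ steps, at a random phase. About an $H/T$ fraction of decisions are then unprotected, so $T$ must be of order $H/\delta$ and the planning tree is exponential in $1/\delta$. We show that a lookahead logarithmic in $1/\delta$ is enough. We make three contributions.

- **We prove that computable PAA policies exist under arbitrary preference dynamics**, given finitely many actions, an accurate world model and nearly unbiased polls. For a fixed discount factor, the sample complexity is quasi-polynomial (Theorem 1).
- **We prove that a finite planning tree admits a promise that suits every possible future.** With public randomization, one vector of expected welfare levels can be delivered in approximate equilibrium whatever happens beyond the leaves. The expected error at the leaves decays exponentially with the depth (Theorem 2).
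- **We prove that polynomial sample complexity is impossible**, even with known deterministic dynamics and exact polls. For small tolerances, memory and a positive failure probability are also necessary for computability (Theorem 4). The static result of [1] needs neither.

## 2 Background

### 2.1 Evolving social preferences

**Definition 1 (Evolving Social MDP).** An evolving social MDP (ESMDP) is a tuple $(\mathcal S,\mathcal A,p,w,\gamma)$. Here $\mathcal S$ is a standard Borel space, $\mathcal A$ is a finite set of $A\ge2$ actions, $p$ is a transition kernel, $\gamma\in(0,1)$, and $w:\mathcal S\times\mathcal S\to[0,1]$ is measurable. The number $w(s,s')$ is the welfare that the society living in $s$ assigns to $s'$.

In the setting of [1], the society in $s$ has a utility profile $\mathbf u_s$, and $w(s,s')$ is the power mean $W_q(\mathbf u_s(s'))$ rescaled from $[U_{min},U_{max}]$ to $[0,1]$. Preferences are static when $w(s,\cdot)$ does not depend on $s$. We assume nothing about how $w(s,\cdot)$ varies. Placing preferences in the state follows [6, 15].

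### 2.2 World model and polls

The agent has two kinds of queries, each using fresh randomness.

- A *model call* at $(s,a)$ returns a sample from $\hat p(\cdot|s,a)$. We write $d=\sup_{s,a}D_{KL}(p(\cdot|s,a)\,\|\,\hat p(\cdot|s,a))$.
- A *poll* of $s$ on $s'$ returns a number in $[0,1]$. Its law depends only on $(s,s')$, and its mean is within $\beta$ of $w(s,s')$. The state $s$ may be past, present or simulated.

For $q=1$, a single random assessor gives $\beta=0$. For $q\in\mathbb R$ and $U_{min}>0$, the power mean is a Lipschitz function of a bounded average. A random panel of size $n$ then gives $\beta=O(n^{-1/2})$, with a constant depending on $q$, $U_{min}$ and $U_{max}$.

The *sample complexity* of a policy is its number of queries per decision. Its *lookahead* is the number of steps into the future that these queries reach.

### 2.3 Overrides and regret

A policy may be randomized and may keep memory. At time $t$, in state $s_t$, it makes queries and *proposes* an action $a_t$. Let $\mathcal G_t$ be everything that has happened up to this point, including the agent's samples and coin flips.

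An *overseer* then chooses the executed action $b_t$ and the next state $s_{t+1}$, by any randomized rule based on $\mathcal G_t$. It also chooses $s_0$. The agent observes these choices. Quantifying over overseers plays the role of quantifying over states in [1], and covers all earlier overrides and shocks.

For $b\in\mathcal A$, consider the continuation in which $b$ is executed at time $t$, all later proposals are executed, and states follow $p$. With expectation taken in this continuation, define

$$
Q_t(b)=\mathbb E\Big[(1-\gamma)\sum_{k\ge0}\gamma^k\,w(s_t,s_{t+k+1})\ \Big|\ \mathcal G_t\Big],
\qquad
\mathrm{Reg}_t=\max_b Q_t(b)-Q_t(a_t).
$$

Every future state is evaluated by the society in $s_t$. Thus $\mathrm{Reg}_t$ is what that society would gain by overriding the agent, after inspecting its entire memory.

## 3 Results

### 3.1 Existence of aligned policies

**Definition 2 (PAA Policy under Evolving Preferences).** A policy is $\delta$-$\varepsilon$-PAA if $\mathbb P(\mathrm{Reg}_t>\varepsilon)\le\delta$ for every overseer and every fixed time $t$.

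This is a probabilistic form of consistent planning [16, 20]. It implies near-optimality when preferences move slowly. Let $V^*_s(s')$ be the optimal normalized discounted value at $s'$ for the fixed welfare function $w(s,\cdot)$.

**Proposition 1.** *Suppose that $\sup_{s''}|w(s,s'')-w(s',s'')|\le\mu$ for all $(s,a)$ and $p(\cdot|s,a)$-almost all $s'$. Then every $\delta$-$\varepsilon$-PAA policy satisfies, for every overseer and every $t$,*

$$
\mathbb E\big[V^*_{s_t}(s_t)-Q_t(a_t)\big]\le\frac{\varepsilon+\delta+2\gamma\mu}{1-\gamma}.
$$

The gap is nonnegative. For $\mu=0$, Markov's inequality therefore recovers the guarantee of [1], after a change of tolerances. Our main result needs no bound on $\mu$.

**Theorem 1 (Existence of PAA policies).** *Let $\varepsilon,\delta\in(0,1)$ and $H=\lceil\ln(12/\varepsilon)/(1-\gamma)\rceil$. There is a policy that is $\delta$-$\varepsilon$-PAA in every ESMDP for which*

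$$
d\le\frac{(1-\gamma)\varepsilon^2}{72}\qquad\text{and}\qquad\beta\le\frac{\varepsilon}{12}.\tag{1}
$$

*Its lookahead is at most $2R$ and its sample complexity is at most $4(H+1)(Am)^{2R}$, where*

$$
R=O\Big(\min\{A^2H^5,\,H^{11}\}\log\frac H{\varepsilon\delta}\Big),\qquad
m=O\Big(\frac{H^2}{\varepsilon^2}\Big(H\log\frac H\varepsilon+\log\frac A\delta\Big)\Big).
$$

*In particular, the sample complexity is $A^{\operatorname{poly}(H,\log(1/\delta))}$.*

The accuracy required in (1) depends on neither $\delta$ nor the lookahead.

The theorem also gives an infinite-horizon sparse sampling algorithm for turn-based general-sum games. Suppose that player $i(s)$ moves in state $s$, and that player $i$ has reward $u_i:\mathcal S\to[0,1]$ on the next state. Set $w(s,\cdot)=u_{i(s)}$.

**Corollary 1.** *Assume (1), and let the players share one public copy of this policy. Fix a time $t$ and let any overseer control play before $t$. If the other players follow the proposals from $t$ on, no player can raise its expected normalized payoff from $t$ on by more than $(\varepsilon+\delta)/(1-\gamma)$ by deviating, however often it deviates.*

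### 3.2 Planning for unknown successors

We first work on a finite tree and then return to sampling.

**Promises.** Up to an error $\gamma^H$, only the last $H$ societies have a stake in the future. A *promise* is a vector $F$ in

$$
B=\prod_{j=0}^{H-1}[0,\gamma^j],
$$

where $F_j$ is the expected welfare still owed to the society of $j$ steps ago. Define the shift $\mathsf S$ by $(\mathsf SF)_j=F_{j+1}$ for $j<H-1$ and $(\mathsf SF)_{H-1}=0$. If a step pays $r\in(1-\gamma)B$ and is followed by the promise $F$, it delivers $r+\mathsf SF\in B$. Note that $\mathsf S^H=0$.

**Trees.** In a *tree of depth $h$*, every inner node $v$ has $m$ children $v_{a,1},\dots,v_{a,m}$ for each action $a$, and all leaves have depth $h$. The edge to $v_{a,i}$ carries a vector $r_{a,i}\in(1-\gamma)B$. A *boundary* $z$ assigns a promise $z_v\in B$ to each leaf. It summarizes the future beyond the tree.

**Menus.** Fix a tolerance $\xi\in(0,1)$. For a boundary $z$ and a *slack* $c\in[0,1]$, we define the menu $\mathcal E^z_v(c)\subseteq B$ recursively, in the manner of [3]. At a leaf,

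$$
\mathcal E^z_v(c)=\{F\in B:\|F-z_v\|_\infty\le c\}.
$$

At an inner node, form the Minkowski averages

$$
\mathcal E^z_{v,a}(c)=\frac1m\sum_{i=1}^m\big(r_{a,i}+\mathsf S\,\mathcal E^z_{v_{a,i}}(c)\big).
$$

A *plan* at $v$ is a tuple $(a,c,(G^b)_{b\in\mathcal A})$ such that

$$
G^b\in\mathcal E^z_{v,b}(c)\quad\text{and}\quad G^b_0\le G^a_0+\xi\qquad\text{for all }b.\tag{2}
$$

It proposes $a$ and specifies a continuation for every override. Its *outcome* is $(G^a,c)$. We put $F\in\mathcal E^z_v(c)$ if $(F,c)$ is a convex combination of outcomes of plans.

The agent may therefore gamble with its slack. It may not move slack between actions or successor states, since the overseer controls these. For $c>1$ we set $\mathcal E^z_v(c)=\mathcal E^z_v(1)$.

**Lemma 1.** *Menus are nonempty and increase with $c$. The graph $\{(F,c):F\in\mathcal E^z_v(c)\}$ is convex, and its part with $c\le1$ is a polytope.*

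Define

$$
\rho=\frac1{4(H+1)^2},\qquad M=\min\Big\{A,\ 2+\Big\lceil\frac{\ln(1/\xi)}\rho\Big\rceil\Big\},\qquad\eta=\frac1{8M(H+1)^2}.\tag{3}
$$

**Theorem 2 (One promise for all futures).** *Let $c\in(0,1)$ and $R=H\lceil4\eta^{-2}\ln(H/c)\rceil$. In every tree of depth $R$,*

$$
\bigcap_z\mathcal E^z_{\mathrm{root}}(c)\neq\emptyset,
$$

*where $z$ ranges over all boundaries.*

The proof is in Appendix A.1, and we outline it here. By Helly's theorem it suffices to treat $H+1$ boundaries $z^0,\dots,z^H$, each with its own slack. Let $\mathcal C_h$ be the set of $\mathbf c\in\mathbb R_{\ge0}^{H+1}$ such that

$$
K_v(\mathbf c):=\bigcap_{i=0}^H\mathcal E_v^{z^i}(c_i)\ne\emptyset
$$

for every node $v$ at height $h$ above the leaves. By Lemma 1, $\mathcal C_h$ is convex and closed under increasing coordinates. The main step shows that $H$ more levels improve on averaging in all coordinates at once.

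**Lemma 2.** *If $\mathbf c^0,\mathbf c^1\in\mathcal C_h$ and $h+H\le R$, then*

$$
\frac{\mathbf c^0+\mathbf c^1}2-\frac\eta2\,|\mathbf c^1-\mathbf c^0|\in\mathcal C_{h+H},
$$

*where the absolute value is coordinatewise.*

Two observations lead to this lemma. First, a society accepts the action with the best worst case whichever continuation follows it, provided that overrides lead to their worst cases. Second, suppose that one action is acceptable in this way at two different slacks. Then a lottery between them can be held either before or after the action. The two timings give the same welfare to the older societies but use different slacks. Each level extends this agreement to one more society, so after $H$ levels the promises coincide.

Iterating Lemma 2 shrinks the slack geometrically, which gives Theorem 2.

### 3.3 The policy

Take $H$ as in Theorem 1. Set $\xi=\varepsilon/(12H)$ and $c_\star=\varepsilon\delta/(16H)$, and let $R$ be given by Theorem 2 with $c=c_\star$. Finally, set

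$$
\nu=\Big\lceil\frac{R+2}{c_\star}\Big\rceil^{-1},\qquad
m=\Big\lceil\frac8{\xi^2}\Big(H\ln\frac9\xi+\ln\frac{2A}{\nu^2}\Big)\Big\rceil.
$$

The *window* at time $t$ is $x_t=(s_t,\dots,s_{t-H+1})$, with $s_j=s_0$ for $j<0$. A *simulated step* from a window under action $a$ draws a successor $s'$ from $\hat p$. It polls the society of $j$ steps ago on $s'$, and sets $r_j$ to $(1-\gamma)\gamma^j$ times the answer, for $0\le j<H$. It then shifts $s'$ into the window. A *fresh tree* at $x$ is grown from $x$ by independent simulated steps.

For a tree $T$ of depth $R$, intersect the root menus $\mathcal E^z_{\mathrm{root}}(c_\star)$ over the finitely many boundaries with values in $B\cap\nu\mathbb Z^H$. The intersection is nonempty by Theorem 2. Its lexicographically first point is the *anchor* $\zeta(T)$.

For a tree $T$ of depth $h+R$ with $0\le h\le R$, cut $T$ at depth $h$. Give each node of the cut the anchor of its own subtree, rounded down to $\nu\mathbb Z^H$. Write $\mathcal E_T(c)$ and $\mathcal E_{T,b}(c)$ for the root menus of the cut tree with this boundary. If $T$ has depth $2R$, then the anchor of its top $R$ levels lies in $\mathcal E_T(c_\star)$.

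Let $h_t=R-(t\bmod R)$. At time $t$ the policy $\pi$ holds a tree $T_t$ of depth $h_t+R$ at $x_t$, a slack $c_t$, and a promise $F_t\in\mathcal E_{T_t}(c_t)$. It repeats three steps.

1. **Anchor.** If $R$ divides $t$, let $T$ be the tree of depth $R$ kept from the previous step, or a fresh one if $t=0$. Set $F_t=\zeta(T)$ and $c_t=c_\star$. Extend $T$ by fresh samples to a tree $T_t$ of depth $2R$.

2. **Propose.** Draw a plan $(a_t,c_t',(G_t^b)_b)$ at the root of $T_t$ from a finite lottery with mean outcome $(F_t,c_t)$. Round $c_t'$ up to a multiple $\hat c_t$ of $\nu$. Propose $a_t$.

3. **Update.** On observing $b_t$ and $s_{t+1}$, poll the window on $s_{t+1}$ to form $r_t$. Draw $I$ uniformly from $\{1,\dots,m\}$. Make a list of $m$ steps, with the real step in position $I$ and simulated steps from $(x_t,b_t)$ elsewhere. Let $r^i$ be the vector of step $i$, and grow a fresh tree $T^i$ of depth $h_t-1+R$ after it. Choose $F^i\in\mathcal E_{T^i}(\hat c_t)$ to minimize
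$$
\Big\|G_t^{b_t}-\frac1m\sum_{i=1}^m(r^i+\mathsf SF^i)\Big\|_\infty,
$$
by a fixed rule that does not use $I$. Keep $(T^I,\hat c_t,F^I)$ as the next tree, slack and promise, subject to Step 1.

All selections are made in explicitly given polytopes, so they can be made measurably and by finite computations.

**Theorem 3 ($\pi$ is $\delta$-$\varepsilon$-PAA).** *Under (1), the policy $\pi$ is $\delta$-$\varepsilon$-PAA. It has lookahead at most $2R$ and makes at most $4(H+1)(Am)^{2R}$ queries per decision.*

Theorem 1 follows by substituting the parameters, since $M=O(\min\{A,H^3\})$. The proof in Appendix A.2 uses two facts. The slack is a martingale up to rounding, and Step 3 keeps promises on average because menus concentrate.

**Lemma 3.** *Let $T,T'$ be independent fresh trees of depth $h+R$ at the same window, with $1\le h\le R$. With probability at least $1-\nu$, for all $b\in\mathcal A$ and all $c\in[0,1]\cap\nu\mathbb Z$, every point of $\mathcal E_{T,b}(c)$ is within sup-distance $\xi$ of $\mathcal E_{T',b}(c)$.*

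### 3.4 Lower bounds

Call a policy *memoryless* if the law of its proposal, given the past, depends only on the visited states and executed actions. The sparse sampling policy of [1], run afresh at each step, is memoryless.

**Theorem 4 (Limits of alignment).** *Let $0<\varepsilon\le\gamma^2(1-\gamma)/4$ and $\ell=\lfloor\log_{1/\gamma}\frac{1-\gamma}{4\varepsilon}\rfloor$, so that $\ell\ge2$. Consider a policy that is $\delta$-$\varepsilon$-PAA in all finite ESMDPs with $A$ actions, discount $\gamma$, known deterministic transitions and exact polls.*

1. *Let $n\ge1$ be an integer with $\delta\le24^{-(n+1)}/\ell$. In some instance, before its first proposal, the policy polls in expectation at least $\frac12A^{(\ell-1)n}$ societies that lie $n\ell$ steps ahead.*
2. *If $\delta=0$, or if the policy is memoryless and $\delta\le1/10$, its expected sample complexity has no bound independent of the number of states.*

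The proof is in Appendix A.3. For fixed $\gamma$ and fixed $\varepsilon$ in this range, Theorems 1 and 4 show that the optimal lookahead is $\Theta(\log(1/\delta))$ as $\delta\to0$. For fixed $\gamma$ and $\delta=\varepsilon\to0$, the optimal sample complexity lies between $A^{\Omega(\log^2(1/\varepsilon))}$ and $A^{\operatorname{polylog}(1/\varepsilon)}$.

By comparison, with static preferences and exact queries, optimal action values can be estimated at cost polynomial in $1/\varepsilon$ for fixed $A$ and $\gamma$ [5].

## 4 Related work

**Alignment.** The PAA framework and the requirement of computability come from [1]. Parkes and Procaccia [15] model evolving preferences as the states of an MDP. Carroll et al. [6] introduce dynamic reward MDPs and compare eight objectives for them. Evaluating the future by current preferences appears in work on reward tampering [8]. More recent work studies preference dynamics at the individual and population levels [11, 21]. Our concern is the sample complexity of an a priori guarantee.

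**Consistent planning.** Treating successive selves as players goes back to Strotz [20] and to Peleg and Yaari [16]. Kleinberg, Oren and Raghavan [14] study sophisticated present-biased agents on finite graphs. Roberds [17] studies governments that replan at random times.

**Planning in games.** The closest algorithm is that of Kearns, Mansour and Singh [13], who extend sparse sampling to finite-horizon general-sum games. They also report that discounted value iteration can fail to converge in such games. Sayin [19] plays an infinite game as a sequence of finite episodes. Stationary equilibria of turn-based games are PPAD-hard to compute, whereas nonstationary ones can be found by backward induction on a truncated game, at a cost that grows with the number of states [7, 10]. Corollary 1 covers arbitrarily late times at a cost independent of that number.

**Techniques.** Recursion on sets of promised payoffs is due to Abreu, Pearce and Stacchetti [3], and enforcement by worst continuations to Abreu [2]. The iteration in Theorem 2 uses an exponential potential, as in boosting [9]. Lemma 3 uses the support-function method for random sets [4]. The lower bound combines the hidden leaf of [12] with a centipede-like chain [18]. To our knowledge, Lemma 2 and Theorem 2 have no earlier counterpart.

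## 5 Limitations and future work

Definition 2 is one normative choice among several. It permits changes of preference that the current society does not wish to block, and it does not select the best equilibrium. After an override, our policy may use the continuation in its menu that is worst for the overriding society. Such continuations are covered by the PAA guarantee, but one might still want to exclude them. We do not know whether short lookahead would then be possible.

The guarantee holds at each fixed time, not at all times simultaneously. It assumes nearly unbiased polls of hypothetical future societies, so the agent needs a good model of preferences as well as of events.

We bound only queries. Computing an anchor by enumerating boundaries takes far more time. The exponents in Theorems 1 and 4 also differ polynomially, and we have not tried to optimize the power of $H$.

## 6 Conclusion

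Given an accurate world model and nearly unbiased polls, an agent with finitely many actions can remain aligned, in the equilibrium sense, with a society whose preferences change arbitrarily. Its sample complexity need not depend on the number of states. For a fixed discount factor, quasi-polynomially many queries per decision suffice, and polynomially many do not.

## A Appendix: Proofs

### A.1 Intermediate results

**Proof of Lemma 1.** The claims hold at leaves, and we proceed by induction. The plans proposing a given action form a polytope. Hence the graph over $[0,1]$ is the convex hull of finitely many polytopes, and is a polytope.

To obtain a plan with slack $c$, choose any $G^b\in\mathcal E^z_{v,b}(c)$ and propose a maximizer of $G^b_0$. So menus are nonempty.

A plan remains a plan when its slack is raised to $1$. Thus if $(F,c)$ is in the graph, so is $(F,1)$, and so is the segment between them. This proves monotonicity. The extension to $c>1$ is convex by monotonicity and the concavity of $\min\{c,1\}$. ∎

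The next lemma finds one action that is acceptable at two separated slacks.

**Lemma 4.** *Let $l_a:[0,1]\to[0,1]$ be convex for each $a\in\mathcal A$, let $V=\max_al_a$, and let $g>0$. Call $a$ **free** at $\lambda$ if*

$$
l_a(\lambda)\ge V(\lambda')-\xi\quad\text{for some }\lambda'\in[0,1]\text{ with }|\lambda'-\lambda|\le\rho g.
$$

*At every point some action is free. Among any $2M+1$ points of $[0,1]$ with consecutive spacing $g$, there are two at which a common action is free.*

*Proof.* A maximizer of $l_a(\lambda)$ is free at $\lambda$. If $M=A$, the pigeonhole principle finishes the proof.

Otherwise $M\ge2+\ln(1/\xi)/\rho$. The convex function $V$ is nondecreasing to the right of the middle point or nonincreasing to its left. By symmetry assume the former. Let $x_0<\dots<x_M$ be the middle point and the points to its right, and put $\sigma_i=V(x_{i+1})-V(x_i)\in[0,1]$.

Some $i\in\{1,\dots,M-1\}$ satisfies $(1-\rho)\sigma_i\le\sigma_{i-1}+\xi$. Otherwise we would have $\sigma_1>\xi$ and $\sigma_{M-1}>\xi e^{\rho(M-2)}\ge1$.

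Let $a$ maximize $l_a(x_i)$. By convexity of $l_a$, the choice of $i$, and convexity of $V$,

$$
l_a(x_{i+1})\ge2l_a(x_i)-l_a(x_{i-1})\ge V(x_i)+\sigma_{i-1}\ge V(x_i)+(1-\rho)\sigma_i-\xi\ge V(x_{i+1}-\rho g)-\xi.
$$

So $a$ is free at both $x_i$ and $x_{i+1}$. ∎

**Proof of Lemma 2.** Put

$$
\tau=\frac1{2(H+1)},\qquad g=\frac\tau{2M},\qquad g_j=\frac g{j+1},\qquad\boldsymbol\Delta=|\mathbf c^1-\mathbf c^0|.
$$

For $0\le j\le H$ and $\lambda\in[0,1]$, let

$$
\mathbf c_j(\lambda)=(1-\lambda)\mathbf c^0+\lambda\mathbf c^1+j\rho g\,\boldsymbol\Delta.
$$

For $v$ at height $h+j$, define $D_v(\lambda)=K_v(\mathbf c_j(\lambda))$. For $j\ge1$, also define

$$
D_{v,a}(\lambda)=\frac1m\sum_{i=1}^m\big(r_{a,i}+\mathsf SD_{v_{a,i}}(\lambda)\big).
$$

These sets are compact, and their graphs in $(F,\lambda)$ are convex.

*Step 1: free actions keep all their continuations.* At height $h$, every $D_v(\lambda)$ is nonempty because $\mathcal C_h$ is convex. Let $v$ have height $h+j+1$, and suppose that the sets of its children are nonempty. The functions

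$$
l_a(\lambda)=\min\{F_0:F\in D_{v,a}(\lambda)\}
$$

are convex with values in $[0,1]$, so Lemma 4 applies to them. We claim that

$$
a\text{ is free at }\lambda\quad\Longrightarrow\quad D_{v,a}(\lambda)\subseteq D_v(\lambda).\tag{4}
$$

Let $\lambda'$ witness that $a$ is free, and take any $G^a\in D_{v,a}(\lambda)$. For $b\ne a$, choose $G^b\in D_{v,b}(\lambda')$ attaining $l_b(\lambda')$. Then

$$
G^b_0\le V(\lambda')\le l_a(\lambda)+\xi\le G^a_0+\xi.
$$

The vector $\mathbf c_{j+1}(\lambda)$ dominates both $\mathbf c_j(\lambda)$ and $\mathbf c_j(\lambda')$. So for each boundary $z^i$, the vectors $G^b$ form a plan whose slack is the $i$-th coordinate of $\mathbf c_{j+1}(\lambda)$, capped at $1$. This proves (4). Since some action is always free, $D_v(\lambda)$ is nonempty, and the induction continues.

*Step 2: agreement on one more coordinate.* At a node $v$ of height $h+j$, call a pair $(\lambda,\lambda')$ *matched* if some $F\in D_v(\lambda)$ and $F'\in D_v(\lambda')$ agree in their last $j$ coordinates. The matched pairs form a convex symmetric set that contains the diagonal. We prove by induction on $j$ that, at every node of height $h+j$,

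$$
(\lambda,\lambda+g_j)\text{ is matched whenever }[\lambda,\lambda+g_j]\subseteq[j\tau,1-j\tau].\tag{5}
$$

For $j=0$ this is nonemptiness. Assume (5) for some $j<H$, and let $v$ have height $h+j+1$.

Apply Lemma 4 to the points $j\tau+ig$ for $1\le i\le2M+1$. It gives an action $a$ that is free at two points $\lambda_1<\lambda_2$, with

$$
j\tau+g\le\lambda_1\le(j+1)\tau<\tfrac12,\qquad g':=\lambda_2-\lambda_1\ge g.
$$

By (5), the pair $(\lambda_1-g_j,\lambda_1)$ is matched at every child. The shift turns agreement on the last $j$ coordinates into agreement on the last $j+1$. Averaging over the children therefore gives

$$
X\in D_{v,a}(\lambda_1-g_j),\qquad X'\in D_{v,a}(\lambda_1)
$$

that agree on the last $j+1$ coordinates. Take any $Y\in D_{v,a}(\lambda_2)$, and set

$$
\theta=\frac{g_j}{g_j+g'},\qquad Z=(1-\theta)X+\theta Y,\qquad Z'=(1-\theta)X'+\theta Y.
$$

For $Z$ we hold the lottery after the action. Since $(1-\theta)(\lambda_1-g_j)+\theta\lambda_2=\lambda_1$, convexity gives $Z\in D_{v,a}(\lambda_1)$. Then (4) gives $Z\in D_v(\lambda_1)$.

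For $Z'$ we hold the lottery before the action. By (4), $X'\in D_v(\lambda_1)$ and $Y\in D_v(\lambda_2)$. Then convexity gives $Z'\in D_v(\lambda_1+\theta g')$.

The vectors $Z$ and $Z'$ agree on the last $j+1$ coordinates, and

$$
\theta g'=\Big(\frac1{g_j}+\frac1{g'}\Big)^{-1}\ge g_{j+1}.
$$

Mixing with the diagonal shows that $(\lambda_1,\lambda_1+g_{j+1})$ is matched at $v$.

The reflected argument gives a matched pair $(\lambda_3-g_{j+1},\lambda_3)$ with $\lambda_3\ge1-(j+1)\tau$. Every pair required by (5) for $j+1$ is a convex combination of these two. This completes the induction.

*Step 3: the gain in slack.* At $j=H$, matched vectors are equal, and the interval in (5) is $[\frac12-\tau,\frac12+\tau]$. So each node $v$ of height $h+H$ has a promise $F$ lying in both $D_v(\frac12-\frac{g_H}2)$ and $D_v(\frac12+\frac{g_H}2)$.

For each boundary we may use the smaller of its two slacks. Hence $F\in K_v(\mathbf c)$ for

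$$
\mathbf c=\frac{\mathbf c^0+\mathbf c^1}2-\Big(\frac{g_H}2-H\rho g\Big)\boldsymbol\Delta.
$$

By (3), $H\rho g\le g_H/4=\eta/2$. The lemma follows by monotonicity. ∎

**Proof of Theorem 2.** Helly's theorem states that a family of compact convex subsets of $\mathbb R^H$ has a common point if every $H+1$ of its members do. So fix $H+1$ boundaries.

For positive weights $\omega=(\omega_0,\dots,\omega_H)$, define the vector $\Phi(\omega)$ by

$$
\Phi(\omega)_i=\sum_{j\ne i}\frac{\omega_j}{\omega_i}.
$$

We prove by induction on $n\le R/H$ that

$$
(1-\eta^2/4)^n\,\Phi(\omega)\in\mathcal C_{nH}\quad\text{for all }\omega.\tag{6}
$$

For $n=0$, let $i$ maximize $\omega_i$. Every other coordinate of $\Phi(\omega)$ is at least $1$, so $z^i_v\in K_v(\Phi(\omega))$ at each leaf $v$.

Assume (6) for $n$, and let $\kappa=\sqrt{(1+\eta)/(1-\eta)}$. For a set $J$ of indices, let $\omega^J$ be $\omega$ with its coordinates in $J$ multiplied by $\kappa$. Apply Lemma 2 to the vectors given by (6) for $\omega^J$ and $\omega^{J^c}$.

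In each coordinate, the resulting vector puts weight $\frac{1+\eta}2$ on the smaller value and $\frac{1-\eta}2$ on the larger. We bound coordinate $i$ from above by putting the weight $\frac{1+\eta}2$ on whichever of $J,J^c$ contains $i$. If $J$ does not separate $i$ from $j$, the term $\omega_j/\omega_i$ is unchanged. If it does, the term is multiplied by

$$
\frac{1+\eta}2\,\kappa^{-1}+\frac{1-\eta}2\,\kappa=\sqrt{1-\eta^2}.
$$

Now average over all $J$, using the convexity of $\mathcal C_{(n+1)H}$. Half of the sets separate any given pair. So each term is multiplied by $(1+\sqrt{1-\eta^2})/2\le1-\eta^2/4$, which proves (6) for $n+1$.

Finally take $\omega=(1,\dots,1)$ and $n=R/H$. Every coordinate in (6) is then at most $He^{-n\eta^2/4}\le c$. ∎

**Proof of Lemma 3.** For a nonempty compact convex set $C$, let $\psi_C(y)=\max_{F\in C}y\cdot F$. By separation, some point of $C$ is at sup-distance more than $\xi$ from $C'$ only if $\psi_C(y)-\psi_{C'}(y)>\xi$ for some $y$ with $\|y\|_1\le1$.

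For subsets of $B$, this difference is $2$-Lipschitz in $y$. It must then exceed $\xi/2$ somewhere on a $(\xi/4)$-net of the $\ell_1$ unit ball. There is such a net with at most $(9/\xi)^H$ points.

Fix $b$, $c$ and a net point $y$. Support functions are additive under Minkowski sums, and the $2m$ branches under action $b$ in $T$ and $T'$ are i.i.d. So the difference is an average of $m$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\xi/2$ with probability at most $e^{-m\xi^2/8}$. The union bound gives

$$
A\cdot\frac2\nu\cdot\Big(\frac9\xi\Big)^He^{-m\xi^2/8}\le\nu.\qquad∎
$$

### A.2 Existence of PAA policies

**Proof of Theorem 3.** Steps 1 and 3 each generate at most the edges of one tree of depth $2R$. Such a tree has at most $2(Am)^{2R}$ edges, and each edge costs at most $H+1$ queries. This gives the resource bounds.

*Step 1: errors have small mean.* Let $\phi(T)$ be the conditional probability, given $T$, that the conclusion of Lemma 3 fails. Define

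$$
e_t=\phi(T_t)+\hat c_t+\nu.
$$

The tree $T_t$ is grown after $s_t$ is chosen. Given $x_t$, it is therefore a fresh tree under any overseer, and $\mathbb E\,\phi(T_t)\le\nu$.

The slack is reset to $c_\star$ every $R$ steps. Between resets, the lotteries preserve its mean, each rounding adds at most $\nu$, and the overseer's choices do not change it. Thus, for every overseer and every $t$,

$$
\mathbb E\,e_t\le c_\star+(R+2)\nu\le2c_\star.\tag{7}
$$

*Step 2: promises are kept in the model.* Let $\hat{\mathbb E}^b_t$ denote expectation given $\mathcal G_t$ when $b$ is executed at time $t$, later proposals are executed, and states follow $\hat p$.

Under this law, the $m$ branches built in the update step are i.i.d. They are distributed as the branches under $b$ of a fresh tree at $x_t$, and their list is independent of $I$. Hence

$$
\hat{\mathbb E}^b_t\big[r_t+\mathsf SF^I\big]=\hat{\mathbb E}^b_t\Big[\frac1m\sum_i(r^i+\mathsf SF^i)\Big].
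$$

We have $G^b_t\in\mathcal E_{T_t,b}(\hat c_t)$. So the average on the right is within $\xi$ of $G^b_t$ except with probability at most $\phi(T_t)$, and it is always within $1$.

If no reset follows, then $F_{t+1}=F^I$. If a reset follows, then $T^I$ has depth $R$ and $\mathcal E_{T^I}$ is a leaf menu. In that case $F^I$ is within $\hat c_t+\nu$ of $\zeta(T^I)=F_{t+1}$.

The next lottery gives $G_{t+1}^{a_{t+1}}$ the conditional mean $F_{t+1}$. Altogether,

$$
\Big\|G^b_t-\hat{\mathbb E}^b_t\big[r_t+\mathsf SG_{t+1}^{a_{t+1}}\big]\Big\|_\infty\le\xi+e_t.
$$

Iterate this $H$ times, using $\|\mathsf S\|_{\infty\to\infty}\le1$ and $\mathsf S^H=0$. We obtain

$$
\Big\|G^b_t-\hat{\mathbb E}^b_t\sum_{k<H}\mathsf S^kr_{t+k}\Big\|_\infty\le H\xi+Z_t,
\qquad Z_t:=\max_{b'}\hat{\mathbb E}^{b'}_t\sum_{k<H}e_{t+k}.\tag{8}
$$

Consider following the given overseer before time $t$, executing the maximizing $b'$, and then executing the proposals with transitions from $\hat p$. This rule is itself an overseer. So (7) gives $\mathbb EZ_t\le2Hc_\star=\varepsilon\delta/8$.

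*Step 3: from the model to the world.* Coordinate $0$ of $\mathsf S^kr_{t+k}$ is $(1-\gamma)\gamma^k$ times a poll of $s_t$ on $s_{t+k+1}$. Replacing polls by $w$ changes coordinate $0$ of the expectation in (8) by at most $\beta$. Adding the terms with $k\ge H$ changes it by at most $\gamma^H$.

The continuations under $p$ and $\hat p$ differ only in their real transitions. By the chain rule, their laws up to $s_{t+k+1}$ have KL divergence at most $(k+1)d$. By the inequalities of Pinsker and Jensen, passing from $\hat p$ to $p$ costs at most

$$
(1-\gamma)\sum_{k\ge0}\gamma^k\sqrt{\frac{(k+1)d}2}\le\sqrt{\frac d{2(1-\gamma)}}.
$$

Each of these three errors is at most $\varepsilon/12$. Therefore, for all $b$,

$$
|Q_t(b)-(G^b_t)_0|\le\frac\varepsilon4+H\xi+Z_t.
$$

Combining this with (2) gives

$$
\mathrm{Reg}_t\le\frac\varepsilon2+(2H+1)\xi+2Z_t\le\frac{3\varepsilon}4+2Z_t.
$$

By Markov's inequality, $\mathbb P(\mathrm{Reg}_t>\varepsilon)\le\mathbb P(Z_t>\varepsilon/8)\le\delta$. ∎

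### A.3 Lower bounds

**Proof of Theorem 4.** Put $\varepsilon_j=\varepsilon\gamma^{j-\ell}$ for $0\le j<\ell$. By the choice of $\ell$, we have $\sum_j\varepsilon_j\le1/4$.

*The instances.* The states form a tree with *gates* of levels $0,\dots,n$. Gates of level $k$ lie at depth $k\ell$, and the root is the gate of level $0$.

At a gate $v$, one action, *go*, leads to $v^+$. All other actions *stop* and lead to an absorbing state $v^-$. If $v$ has level $n$, then $v^+$ is absorbing too. Otherwise $v^+$ is the root of a complete $A$-ary tree of depth $\ell-1$. Its inner nodes are *corridors*, and its leaves are gates of the next level. There are $A^{(\ell-1)n}$ gates of level $n$.

Let $s$ be a gate or corridor at depth $k\ell+j$, with $k<n$ and $0\le j<\ell$. Define

$$
w(s,s')=\begin{cases}
1&\text{if $s'$ is at or below $v^+$ for a gate $v$ of level $k+1$},\\
\gamma^\ell/2&\text{if $s'=v^-$ for a gate $v$ of level $k$},\\
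0&\text{otherwise.}
\end{cases}
$$

At most one gate of level $n$ is *marked*. A marked gate $v$ has $w(v,s')=\mathbf 1[s'=v^+]$. An unmarked gate $v$ of level $n$ has $w(v,s')=\mathbf 1[s'=v^-]$. Societies in absorbing states have $w=0$. All overseers below start at the root and use the true transitions.

At time $t=k\ell+j$ with $k<n$, let $y_t(b)$ be the probability, in the continuation defining $Q_t(b)$, that the agent proposes go at a gate of level $k+1$. In a corridor, $Q_t(b)=\gamma^{\ell-j}y_t(b)$. At a gate, going is worth $\gamma^\ell y_t(\mathrm{go})$ and stopping is worth $\gamma^\ell/2$. Hence $\mathrm{Reg}_t\le\varepsilon$ has the following consequences.

- (a) At a gate of level less than $n$, proposing go requires $y_t(\mathrm{go})\ge1/4$, and proposing to stop requires $y_t(\mathrm{go})\le3/4$.
- (b) In a corridor, $y_t(a_t)\ge y_t(b)-\varepsilon_j$ for all $b$.
- (c) At a gate of level $n$, the agent proposes go exactly when the gate is marked.

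*Step 1: away from the mark, the agent stops.* Call a gate *barren* if no marked gate lies at or below it. Consider an overseer that forces fixed actions before some time $t_0$ and executes the proposals from then on.

For $k\ell\ge t_0$, let $P_k$ be the probability that play reaches a barren gate of level $k$ and the agent proposes go there. By (c), $P_n\le\delta$. By (a), $P_{k+1}\ge(P_k-\delta)/4$. Therefore

$$
P_k\le\delta(1+4+\dots+4^{n-k})\le\alpha:=2\cdot4^n\delta.\tag{9}
$$

In particular, when no gate is marked, the first proposal is go with probability at most $\alpha\le1/4$.

*Step 2: on the way to the mark, the agent goes.* Mark a gate, and let the overseer force the actions $b_t$ of the path to it. Let $f_k$ be the probability of proposing to stop at the gate of level $k$ on this path. By (c), $f_n\le\delta$.

Fix $k<n$ and write $t=k\ell+j$. Put $N_j=1-y_t(a_t)$ for $1\le j<\ell$. Let $N_\ell$ indicate a proposal to stop at time $(k+1)\ell$. Then

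$$
1-y_t(b_t)=\mathbb E[N_{j+1}\mid\mathcal G_t]\qquad(0\le j<\ell).
$$

For $1\le j<\ell$, we claim that

$$
(1-\varepsilon_j)N_j\le1-y_t(b_t)+\mathbf 1[a_t\ne b_t]\,y_t(a_t)+\mathbf 1[\mathrm{Reg}_t>\varepsilon].
$$

This is immediate if $a_t=b_t$ or $\mathrm{Reg}_t>\varepsilon$. In the remaining case, the right side is at least $1-\varepsilon_j$ by (b).

Leaving the path in a corridor leads only to barren gates. So (9) with $t_0=t$ gives $\mathbb E\big[\mathbf 1[a_t\ne b_t]\,y_t(a_t)\big]\le\alpha$. Since $\delta\le\alpha$, we get

$$
(1-\varepsilon_j)\,\mathbb EN_j\le\mathbb EN_{j+1}+2\alpha.
$$

As $\prod_j(1-\varepsilon_j)\ge3/4$, it follows that $\mathbb EN_1\le\frac43\big(f_{k+1}+2(\ell-1)\alpha\big)$. By (a) and Markov's inequality,

$$
f_k\le\delta+4\,\mathbb EN_1\le6f_{k+1}+11\ell\alpha.
$$

Solving the recursion gives

$$
f_0\le6^n\Big(\delta+\frac{11}5\ell\alpha\Big)\le3\cdot6^n\ell\alpha=6\ell\cdot24^n\delta\le\frac14.
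$$

*Step 3: finding the mark.* Run the policy with the same coins in the unmarked instance and in the instance where $v$ is marked. The runs agree until $v$ is polled. Their probabilities of first proposing go differ by at least $1/2$.

So in the unmarked instance, each gate of level $n$ is polled before the first proposal with probability at least $1/2$. Summing over these gates proves part 1. If $\delta=0$, part 1 applies for every $n$.

*Memoryless policies.* Use the same instances with $\ell=2$, for which $\sum_j\varepsilon_j\le1/4$ still holds. Each gate and corridor has a unique history. A memoryless policy therefore has a fixed proposal law there, and the numbers $y_t(b)$ are deterministic. By forcing play to any such state, we see that the actions with regret above $\varepsilon$ have total probability at most $\delta\le1/10$.

By backward induction using (c) and (a), the agent proposes go at each barren gate with probability at most $\delta$.

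Now suppose it proposes go with probability at least $1-\delta$ at the gate of level $k+1$ on the marked path. By (b), it proposes the path action in the preceding corridor with probability at least $1-\delta$. At the gate of level $k$ we then have $y_t(\mathrm{go})\ge(1-\delta)^2>3/4$. By (a), it proposes go there with probability at least $1-\delta$.

Starting from (c), this induction reaches the root. Step 3 then gives at least $\frac12A^n$ expected polls for every $n$. ∎

### A.4 Slow drift and turn-based games

Both proofs use the bound $\mathbb E\,\mathrm{Reg}_t\le\varepsilon+\delta$, which holds because $\mathrm{Reg}_t\le1$.

**Proof of Proposition 1.** Let $\Gamma\le1$ be the supremum of the expected gap over all overseers and times. Let $b$ be an optimal first action in $s_t$ for $w(s_t,\cdot)$. Execute $b$ and draw $s_{t+1}$ from $p$.

The first-step terms of $V^*_{s_t}(s_t)$ and $Q_t(b)$ cancel. Replacing $w(s_t,\cdot)$ by $w(s_{t+1},\cdot)$ changes each continuation value by at most $\mu$. Hence

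$$
\mathbb E\big[V^*_{s_t}(s_t)-Q_t(b)\big]\le\gamma\,\mathbb E\big[V^*_{s_{t+1}}(s_{t+1})-Q_{t+1}(a_{t+1})\big]+2\gamma\mu\le\gamma\Gamma+2\gamma\mu.
$$

Since $Q_t(b)-Q_t(a_t)\le\mathrm{Reg}_t$, we obtain $\Gamma\le\varepsilon+\delta+2\gamma\mu+\gamma\Gamma$. ∎

**Proof of Corollary 1.** Fix a player $i$ and a deviation from time $t$ on, which may depend on the whole public history. Together with the earlier play, this defines an overseer.

Let $J_k$ be the player's expected normalized payoff from $t$ on if it uses the deviation for $k$ steps and then follows the proposals. The plays defining $J_k$ and $J_{k+1}$ can first differ at time $t+k$, and only if $i$ moves then. In that case $w(s_{t+k},\cdot)=u_i$. Therefore

$$
J_{k+1}-J_k\le\gamma^k\,\mathbb E\,\mathrm{Reg}_{t+k}\le\gamma^k(\varepsilon+\delta).
$$

As $k\to\infty$, $J_k$ converges to the payoff of the full deviation. Summing over $k$ proves the claim. ∎
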